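# Entropic trajectory reconstruction in continuous time: the limit for arbitrary marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory can be reconstructed from $n+1$ time marginals by coupling consecutive marginals with entropic optimal transport, relative to a Gaussian reference process, and gluing the couplings into a Markov chain. We determine what happens as $n\to\infty$. The marginals form an arbitrary curve of finite kinetic energy, so they may be singular, and the reference need not be Markov. Let $H$ be the roughness exponent of the reference. For $H<1/2$ and connected marginals, the chain degenerates into white noise. For $H>1/2$ it follows the velocity field of least energy. For $H=1/2$ it becomes a diffusion intrinsic to the marginals, which we show to be unique and Markov for two large classes of curves. The last two regimes hold along a set of resolutions $n$ of logarithmic density one, and at all resolutions under a doubling or a Fisher information condition. Exceptional resolutions do exist. In particular, for every probability measure on $\mathbb R^d$ with a second moment, iterated entropic self-transport converges at almost all resolutions to the diffusion of its Cheeger energy.

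## 1 Introduction

**Background.** In trajectory inference, one knows the laws of a process at finitely many times and looks for a joint law. A standard method glues entropic optimal couplings into a Markov chain [14]. Freulon, Georgakis and Panaretos [9] proposed to take the reference couplings from an arbitrary Gaussian process. They solved the pairwise problem for Gaussian marginals. They also argued, with simulations but no limit theorem, that the chain is insensitive to the time resolution and describes a continuous-time process.

Limit theorems are known in two main situations. In the first, the reference is Markov and the whole curve of marginals can be realized with finite entropy. The limit is then a Nelson diffusion, constructed by Carlen [6] and studied variationally in [7, 18]. See [24] and its references for rates with smooth positive densities, and [10] for a stationary Ornstein–Uhlenbeck reference on a Hilbert space. Finite entropy excludes marginals carried by a submanifold or a graph, and even the uniform law on a ball.

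In the second situation the marginal does not move. The small-temperature generator or Dirichlet form has then been identified for sufficiently regular densities on domains and manifolds [1, 17, 19, 22, 23].

Related gluing limits were studied on the line by Boubel and Juillet [4] for unregularized couplings, and by Ley [15] for the two-time laws of a Gaussian process, where the short-time decorrelation rate governs the limit. We know of no result for entropic couplings between general singular marginals, even stationary ones.

**Entropic optimal transport with a Gaussian reference.** The pairwise problem of [9] is

$$\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2d\pi+2\varepsilon\,\mathrm{KL}(\pi|N_{2d}(\Sigma)).$$

Let $\Gamma_{12}$ be the upper right block of $\Sigma^{-1}$, and set $M=I-\varepsilon\Gamma_{12}$. After division by $2\varepsilon$ and removal of terms depending only on the marginals, the objective is

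$$\mathrm{KL}(\pi|\mu\otimes\nu)-\varepsilon^{-1}\int x\cdot My\,d\pi. \tag{1.1}$$

We use this form, which also makes sense for singular marginals. It is the problem solved by Sinkhorn's algorithm.

**Outline and contributions.** Section 2 states the results. Section 3 compares the chain, in relative entropy, with one that alternates deterministic transport and entropic self-transport. Its main tool is a pointwise bound on the jumps of self-transport, which holds for every measure and telescopes over scales. Section 4 passes to the limit. Section 5 proves uniqueness and constructs exceptional resolutions. Section 6 treats examples and estimated marginals. Auxiliary results are in Appendix A.

**Notation.** We write $\mathcal P_2$ for the probability measures on $\mathbb R^d$ with a second moment, and $\mathcal I(\mu)=\int|\nabla\log\rho|^2d\mu$ for the Fisher information of $\mu=\rho\,dx$. It is infinite unless $\sqrt\rho\in H^1(\mathbb R^d)$. The logarithmic density of $\mathcal N\subset\mathbb N$ is the limit of $(\log N)^{-1}\sum_{n\in\mathcal N,\,n\le N}1/n$. Constants $c,C>0$ may change from line to line and never depend on $n$. Dependence on a test function is shown by a subscript.

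## 2 Statement of the problem and main results

### 2.1 Statement of the problem

**Assumption 2.1 (Finite energy).** The curve $(\mu_t)_{t\in[0,1]}$ is continuous in $(\mathcal P_2,W_2)$. With $m(dt,dx)=\mu_t(dx)\,dt$, some $v\in L^2(m)$ satisfies $\partial_t\mu+\operatorname{div}(v\mu)=0$ in distributions.

Fix $\varepsilon>0$ and a centered Gaussian process $Z$ with nondegenerate two-time laws. Set $h=1/n$, $t_j=jh$ and $I_j=[t_j,t_{j+1})$. Let $M_j$ be the matrix $M$ of the law of $(Z_{t_j},Z_{t_{j+1}})$, and let $\pi_j$ minimize (1.1) over $\Pi(\mu_{t_j},\mu_{t_{j+1}})$. We denote by $X^n$ the linear interpolation of the Markov chain whose consecutive laws are the $\pi_j$. For Gaussian marginals, this is Algorithm 1 of [9].

**Assumption 2.2 (Roughness exponent).** For some $H>0$, and with $\tau=h^{2H}$,

$$M_j/\varepsilon=(I+hB_j)^T\Theta_j^{-1},\qquad \Theta_j=\tau Q_j,$$

where the $Q_j$ are symmetric positive-definite. There are continuous matrix functions $B$ and $Q>0$ on $[0,1]$ such that $\max_j(|B_j-B(t_j)|+|Q_j-Q(t_j)|)\to0$.

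**Remark 2.1.** If $Z_{t_{j+1}}$ has conditional mean $F_jZ_{t_j}$ and conditional covariance $S_j$ given $Z_{t_j}$, then $M_j/\varepsilon=(F_j+S_j/\varepsilon)^TS_j^{-1}$.

- For a scalar kernel with $F_j\to1$ and $S_j\sim q(t_j)h^{2H}$ uniformly, where $q>0$ is continuous, take $B_j=0$ and $Q=qI$. This covers fractional Brownian motion of index $H$ on a time interval away from zero. It also covers the three non-product kernels simulated in [9], with $H=1/4$, $1/2$ and $1$.
- For $dZ=\beta(t)Z\,dt+Q(t)^{1/2}dW$, take $\Theta_j=S_j$. Then $H=1/2$ and $B=\beta+Q/\varepsilon$.

### 2.2 The limit processes

Let $w$ be the field that minimizes $\int(v-Bx)\cdot Q^{-1}(v-Bx)\,dm$ among the fields $v$ of Assumption 2.1. By orthogonal projection, it is the only such field with

$$w-Bx\in\overline{\{Q\nabla\psi:\ \psi\in C_c^\infty((0,1)\times\mathbb R^d)\}}^{\,L^2(m)}. \tag{2.1}$$

Since $x$ is a gradient, $w$ does not depend on $\varepsilon$ in the examples of Remark 2.1.

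Following [5, 25], let $W(\mu)$ be the closure in $L^2(\mu;\mathbb R^{1+d})$ of $\{(\varphi,\nabla\varphi):\varphi\in C_c^\infty(\mathbb R^d)\}$. When $(u,J)\in W(\mu)$, one regards $J$ as a gradient of $u$.

We call a continuous process $X$ with marginals $\mu_t$ a *Nelson process* if the following holds. For every $s<1$ and every bounded $\sigma(X_r:r\le s)$-measurable $G$, set $u_t(x)=\mathbb E[G|X_t=x]$ for $t\ge s$. Then there is $J\in L^2(m)$ such that $(u_t,J_t)\in W(\mu_t)$ for a.e. $t>s$, and

$$\int\Big[u\,(\partial_t\varphi+w\cdot\nabla\varphi)-\tfrac12J\cdot Q\nabla\varphi\Big]dm=0\qquad\text{for all }\varphi\in C_c^\infty((s,1)\times\mathbb R^d). \tag{2.2}$$

This is a form of the forward equation of

$$dX_t=\big(w+\tfrac12Q\nabla\log\rho_t\big)(t,X_t)\,dt+Q(t)^{1/2}dW_t \tag{2.3}$$

that does not require $\mu_t$ to have a density $\rho_t$.

Finally, call $\mu$ *connected* if $\operatorname{Var}_\mu(f_i)\to0$ for every uniformly bounded sequence of smooth functions with $\int|\nabla f_i|^2d\mu\to0$. Any Poincaré inequality implies this.

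### 2.3 Main results

We use three optional conditions.

- **(F)** $\int_0^1\mathcal I(\mu_t)\,dt<\infty$.
- **(D)** The measures $\mu_t$ are doubling on their supports, with a common constant.
- **(G)** There is $\Phi\in C^1([0,1]\times\mathbb R^d;\mathbb R^d)$ such that each $\Phi_t$ is a diffeomorphism, $D\Phi_t$ and its inverse are uniformly bounded, and $|\partial_t\Phi|\le C(1+|x|)$. The measures $\tilde\mu_t=\Phi_t^{-1}\#\mu_t$ satisfy $\tilde\mu_r\le C_R\,\tilde\mu_t$ on $\{|x|\le R\}$, for all $R$ and all $r\le t$.

Condition (G) imposes no spatial regularity. It allows any measure to be moved by a flow, to be reweighted, and to have its support grow.

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *If $H<1/2$ and $\mu_t$ is connected for a.e. $t$, then for all $r_1<\dots<r_p$ the law of $(X^n_{r_1},\dots,X^n_{r_p})$ converges to $\mu_{r_1}\otimes\dots\otimes\mu_{r_p}$.*
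2. *If $H=1/2$, let $\mathcal S$ be the set of laws of Nelson processes. If $H>1/2$, let $\mathcal S$ be the set of laws of absolutely continuous processes with marginals $\mu_t$ and $\dot X_t=w(t,X_t)$. In both cases $\mathcal S$ is nonempty, and the Prokhorov distance on $C([0,1];\mathbb R^d)$ satisfies*
$$\operatorname{dist}(\operatorname{Law}(X^n),\mathcal S)\longrightarrow0 \tag{2.4}$$
*along a set of integers of logarithmic density one.*
3. *The convergence (2.4) holds along all integers under (F), under (D), or if $H\ge1$.*

For $H>1/2$, the set $\mathcal S$ is a single law whenever the differential equation has a unique solution from $\mu_0$-a.e. point. The next result treats $H=1/2$.

**Theorem 2.2.** *Under (F) or (G), there is exactly one Nelson process in law, and it is Markov. Under (F) it solves (2.3).*

For $\mu\in\mathcal P_2$, set $\mathcal E_\mu(u)=\frac12\min\{\int|J|^2d\mu:(u,J)\in W(\mu)\}$. This Dirichlet form is the Cheeger energy of $(\mathbb R^d,|\cdot|,\mu)$ [16].

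**Corollary 2.1.** *Let $\mu_t=\mu$ be any element of $\mathcal P_2$, and let $H=1/2$, $B=0$, $Q=I$. Along a set of logarithmic density one, $X^n$ converges in law to the stationary diffusion with Dirichlet form $\mathcal E_\mu$.*

One cannot remove the exceptional resolutions, even in this setting.

**Theorem 2.3.** *Let $d=1$ and $Z_t=W_{1+t}$. There is a bounded probability density $\rho$ on $[-1,1]$, with $1/\rho$ integrable, such that $X^n$ does not converge in law for the constant curve $\mu_t=\rho\,dx$.*

## 3 Reduction to self-transport

### 3.1 Self-transport of an arbitrary measure

Fix $\mu\in\mathcal P_2$ and $\Theta>0$, and write $\|z\|_\Theta^2=z\cdot\Theta^{-1}z$. By Theorem A.1 and symmetry, the minimizer of (1.1) over $\Pi(\mu,\mu)$ with $M/\varepsilon=\Theta^{-1}$ is

$$\pi^0(dx,dy)=e^{-\|x-y\|_\Theta^2/2}\,\nu(dx)\,\nu(dy)$$

for a measure $\nu$ equivalent to $\mu$. Write $\mathbb E^0$ for its expectation, $\xi=y-x$, and $Pf(x)=\mathbb E^0[f(y)|x]$.

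Positivity of $P$ is known [13]. Part (a) below is a discrete analogue of the Davies–Gaffney estimate [8].

**Lemma 3.1.** *The operator $P$ on $L^2(\mu)$ satisfies $0\le P\le I$. For $f,g\in L^2(\mu)$ and $\theta\in\mathbb R^d$:*

*(a) $|\mathbb E^0[f(x)g(y)e^{\theta\cdot\xi}]|\le e^{\theta\cdot\Theta\theta/2}\|f\|_2\|g\|_2$.*

*(b) $|\mathbb E^0[f(x)g(y)e^{\|\xi\|_\Theta^2/4}]|\le2^{d/2}\|f\|_2\|g\|_2$.*

*(c) $Pf$ is smooth on $\mathbb R^d$, and $\Theta\nabla Pf(x)=\operatorname{Cov}^0(f(y),\xi\,|\,x)$.*

*(d) For every $x$,*
$$\mathbb E^0\big[e^{\|\xi\|_\Theta^2/4}\,\big|\,x\big]\le C_d\,\frac{\int e^{-\|x-y\|_\Theta^2/4}\mu(dy)}{\int e^{-\|x-y\|_\Theta^2}\mu(dy)}.$$

*Proof.* By a linear change of variables, assume $\Theta=I$. Set
$$Af(z)=(2/\pi)^{d/4}\int e^{-|z-x|^2}f(x)\,\nu(dx).$$
Gaussian convolution gives $\int Af\,Ag\,dz=\langle f,Pg\rangle$. Since $P$ is a Markov operator preserving $\mu$, we get $0\le P\le I$ and $\|Af\|_{L^2(dz)}\le\|f\|_2$.

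Completing the square, the expectation in (a) equals $e^{|\theta|^2/2}\int Af(z-\theta)Ag(z)\,dz$. Cauchy–Schwarz gives (a). Integrating (a) over $\theta\sim N(0,I/2)$ gives (b).

The integral $\int e^{-|x-y|^2/2}|f(y)|\,\nu(dy)$ is a Gaussian convolution of $A|f|$, so it is finite for every $x$. We may therefore differentiate the ratio of Laplace transforms that defines $Pf$. This gives (c).

For (d), translate so that $x=0$. Set $a=\int e^{-|y|^2/2}d\nu$ and $b=\int e^{-|y|^2/4}d\nu$. We must bound $b/a$. On a unit cube $K$, the kernel is at least $e^{-d/2}$, so $P\le I$ yields
$$\Big(\int_Ke^{-|y|^2/4}d\nu\Big)^2\le e^{d/2}\int_Ke^{-|y|^2/2}d\mu .$$
Sum the square roots over a tiling. Since $\sum_K\sup_Ke^{-|y|^2/4}<\infty$, Cauchy–Schwarz gives $b^2\le C_d\int e^{-|y|^2/4}d\mu$. On the other hand, $|z|^2\le2|y|^2+2|y-z|^2$ gives
$$\int e^{-|y|^2}d\mu=\iint e^{-|y|^2-|y-z|^2/2}\,\nu(dy)\nu(dz)\le ab .$$
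Divide the two inequalities. ∎

For $s\in I_j$, let $\pi_s^0$ be the self-transport plan of $\mu_s$ with $\Theta=\Theta_j$. These plans depend continuously on $s\in I_j$ [11], so all objects below can be chosen jointly measurable. Define

$$k_n(s,x)=1+\log\mathbb E^0\big[e^{\|\xi\|_{\Theta_j}^2/4}\,\big|\,x\big],\qquad L_{s,x}(a)=-\log\int e^{-|x-y|^2/a}\mu_s(dy).$$

By (b), $\int e^{k_n}d\mu_s\le C$, so $k_n$ is bounded in $L^p(m)$ for every $p<\infty$. By (d), there is a constant $\Lambda>1$ with

$$k_n(s,x)\le C+L_{s,x}(\tau/\Lambda)-L_{s,x}(\Lambda\tau). \tag{3.1}$$

The function $k_n$ need not be bounded. Outside a negligible set, however, its average over scales is bounded at every point. Let $\kappa=(2+H)d+4$ and

$$\mathcal B_n^*=\{(s,x):L_{s,x}(\tau/\Lambda)>\kappa\log n\},\qquad k_n^*=k_n\mathbf 1_{(\mathcal B^*_n)^c}.$$

**Lemma 3.2.** *We have $m(\mathcal B^*_n)\le Cn^{-4}$. For $n,N\ge2$, at every point,*
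$$k_n^*\le C\log n\qquad\text{and}\qquad\sum_{n\le N}k^*_n/n\le C\log N.$$

*Proof.* Tile $\mathbb R^d$ by cubes of diameter $\sqrt{\tau/\Lambda}$. If $(s,x)\in\mathcal B_n^*$, the cube containing $x$ has $\mu_s$-mass at most $e\,n^{-\kappa}$. At most $Cn^{(2+H)d}$ cubes meet $\{|x|\le n^2\}$, and $\mu_s(|x|>n^2)\le Cn^{-4}$. This proves the first claim. The second follows from (3.1) and $L\ge0$.

For the third, set $\bar L=\min(L_{s,x},\kappa\log N)$. This is a nonincreasing function with total variation at most $\kappa\log N$. For $n\le N$,
$$k_n^*\le C+\bar L(n^{-2H}/\Lambda)-\bar L(\Lambda n^{-2H}).$$
For each $a>0$, the sum of $1/n$ over those $n$ with $a\in[n^{-2H}/\Lambda,\Lambda n^{-2H}]$ is at most $C$. Summation gives the claim. ∎

### 3.2 Two chains on a common space

By Theorem A.2, there is a law $\eta$ on paths $\gamma$ under which $\gamma_t\sim\mu_t$ and $\dot\gamma_t=w(t,\gamma_t)$. Write $\bar\eta=ds\otimes\eta$. We regard a function of $(s,x)$ as a function of $(s,\gamma)$ through $x=\gamma_s$.

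Let $p_j$ and $p_s^0$ be the densities of $\pi_j$ and $\pi_s^0$ with respect to the products of their marginals. For $s\in I_j$, define two couplings of $\eta$ with itself:

$$\hat\pi_s=p_j(\gamma_{t_j},\gamma'_{t_{j+1}})\,\eta(d\gamma)\eta(d\gamma'),\qquad\hat\pi^0_s=p^0_s(\gamma_s,\gamma'_s)\,\eta(d\gamma)\eta(d\gamma').$$

We keep the notation $x=\gamma_s$, $y=\gamma_s'$ and $\xi=y-x$. Under $\hat\pi_s^0$ and given $(x,y)$, the two paths are independent, with laws $\eta(\cdot|\gamma_s=x)$ and $\eta(\cdot|\gamma_s=y)$. Hence Lemma 3.1 also holds for functions in $L^2(\eta)$ and for the Markov operator $P_s$ of $\hat\pi_s^0$.

Draw independent uniform times $s_j\in I_j$. Given these, let $(\gamma^0,\dots,\gamma^n)$ be a Markov chain with consecutive laws $\hat\pi_{s_j}$, or with consecutive laws $\hat\pi^0_{s_j}$. Call the two joint laws $\mathbb P_n$ and $\mathbb P_n^0$.

Under $\mathbb P_n$, the sequence $(\gamma^j_{t_j})_j$ is the glued chain. Under either law, we write $X^n$ for its linear interpolation.

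### 3.3 The entropy comparison

Let $\psi\in C_c^\infty((0,1)\times\mathbb R^d)$ and $\zeta=Bx+Q\nabla\psi$. For $s\in I_j$, set

$$r_n(s,\gamma)=n\int_{I_j}|\dot\gamma_t-\zeta(s,\gamma_s)|\,dt+|B(s)\gamma_s-B_j\gamma_{t_j}|+|(Q(s)-Q_j)\nabla\psi(s,\gamma_s)|.$$

**Proposition 3.1.** *Let $\mathcal B_n\subset[0,1]\times\mathbb R^d$ satisfy*
$$\int_{\mathcal B_n}k_n\,dm\le Ch^2/\tau, \tag{3.2}$$
*and set $\tilde k_n=k_n\mathbf 1_{\mathcal B_n^c}$. For large $n$,*
$$\frac\tau h\,\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)\le C\int r_n^2(1+\tilde k_n)\,d\bar\eta+C\big(1+\|\nabla\psi\|_{L^2(m)}\big)\|r_n\|_{L^2(\bar\eta)}+C_\psi(\sqrt\tau+h). \tag{3.3}$$

The sets $\mathcal B_n^*$ satisfy (3.2), by Lemma 3.2 and Cauchy–Schwarz. As in [1], the proof eliminates the Schrödinger potentials by symmetrizing the entropy. The gradient part of the motion is eliminated with them. A related cancellation appears at the infinitesimal level in [23].

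*Proof.* Fix $s\in I_j$. Write $\Theta=\Theta_j$ and $K=K(s)=\mathrm{KL}(\hat\pi_s|\hat\pi_s^0)$, and omit the argument $s$ in $\psi$ and $\zeta$.

*Step 1: the density.* Set
$$\begin{aligned}
e(\gamma)&=x-(I+hB_j)\gamma_{t_j}+(t_{j+1}-s)\zeta(x)-hQ_j\nabla\psi(x),\\
e'(\gamma')&=\gamma'_{t_{j+1}}-y-(t_{j+1}-s)\zeta(y),\\
e''&=(t_{j+1}-s)(\zeta(y)-\zeta(x)),
\end{aligned}$$
and $E=e+e'+e''$. With $r=r_n(s,\gamma)$ and $r'=r_n(s,\gamma')$, we have $|e|\le hr$, $|e'|\le hr'$ and $|e''|\le C_\psi h|\xi|$. Moreover,
$$\gamma'_{t_{j+1}}-(I+hB_j)\gamma_{t_j}=\xi+hQ_j\nabla\psi(x)+E .$$

Call a function *additive* if it has the form $a(\gamma)+b(\gamma')$ with $a,b\in L^1(\eta)$. By Theorem A.1 and Assumption 2.2, up to an additive function,
$$\log\frac{d\hat\pi_s}{d\hat\pi_s^0}=\tfrac12\|\xi\|_\Theta^2-\tfrac12\|\xi+hQ_j\nabla\psi(x)+E\|_\Theta^2 .$$
Up to another additive function, this equals $R_1+R_2+R_3$, where
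$$\begin{aligned}
R_1&=-\xi\cdot\Theta^{-1}(e+e'),\\
R_2&=\tfrac h\tau\big(\psi(y)-\psi(x)-\xi\cdot\nabla\psi(x)\big)-\xi\cdot\Theta^{-1}e'',\\
R_3&=-\tfrac h\tau\nabla\psi(x)\cdot E-\tfrac12\|E\|_\Theta^2 .
\end{aligned}$$
All terms are integrable under both couplings, and the couplings have the same marginals. Therefore
$$K\le K+\mathrm{KL}(\hat\pi_s^0|\hat\pi_s)=\int(R_1+R_2+R_3)\,d(\hat\pi_s-\hat\pi_s^0)<\infty. \tag{3.4}$$

*Step 2: the term $R_1$.* Let $K_\gamma$ be the relative entropy of the two conditional laws given $\gamma$, so that $\int K_\gamma\,d\eta=K$. Let $\Delta(\gamma)$ be the difference of the two conditional means of $\xi$. The two inequalities of Theorem A.3 give
$$|\Delta|^2\le C\tau\min(k_n+K_\gamma,\ k_nK_\gamma).$$
Use the first bound on $\mathcal B_n$ and the second elsewhere. The contribution of $e$ to (3.4) is at most
$$\frac{Ch}\tau\int r|\Delta|\,d\eta\le\frac K8+\frac{Ch^2}\tau\int r^2(1+\tilde k_n)\,d\eta+\frac{Ch}{\sqrt\tau}\int r\sqrt{k_n}\,\mathbf 1_{\mathcal B_n}d\eta .$$
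Conditioning on $\gamma'$ gives the same bound for $e'$.

*Step 3: the term $R_2$.* We have $|R_2|\le C_\psi h\|\xi\|_\Theta^2$. A centered variable $T$ satisfies $\log\mathbb Ee^T\le\mathbb E[T^2e^{|T|}]$. Apply the entropy inequality to $T=8(R_2-\mathbb E^0R_2)$, and use Lemma 3.1(b). For large $n$, the contribution of $R_2$ is at most $K/8+C_\psi h^2$.

*Step 4: the term $R_3$.* We have
$$|R_3|\le\frac{Ch^2}\tau\big(|\nabla\psi(x)|(r+r')+r^2+r'^2\big)+\frac{C_\psi h^2}\tau(|\xi|+|\xi|^2).$$
Under either coupling, the first part has expectation at most $(Ch^2/\tau)(\|\nabla\psi\|_{L^2(\mu_s)}\|r\|_{L^2(\eta)}+\|r\|_{L^2(\eta)}^2)$. The entropy inequality gives $\mathbb E|\xi|^2\le C\tau(1+K)$ under either coupling. By Young's inequality, the second part contributes at most $K/4+C_\psi(h^2/\tau)(\sqrt\tau+h)$ for large $n$.

*Step 5: summation.* The multiples of $K$ add up to $5K/8$ and can be absorbed in (3.4). The chain rule gives $h\,\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)=\int_0^1K(s)\,ds$. Integrate in $s$. By Cauchy–Schwarz and (3.2), the last term of Step 2 integrates to at most $(Ch^2/\tau)\|r_n\|_{L^2(\bar\eta)}$. This proves (3.3). ∎

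### 3.4 Admissible resolutions

We fix one integrable weight that dominates every approximation used later.

By (2.1), choose $\psi_l$ such that $\zeta_l=Bx+Q\nabla\psi_l$ satisfies $\sum_l\|\zeta_l-w\|_{L^2(m)}<\infty$. Let $\mathcal W$ be the closed subspace of $L^2(m;\mathbb R^{1+d})$ formed by the pairs with $(u_t,J_t)\in W(\mu_t)$ for a.e. $t$. Let $(f_l,z_l)_l$ be dense in $\mathcal W^\perp$. Let $\gamma^*$ be the Hardy–Littlewood maximal function of $|\dot\gamma|$. Set

$$g=\Big(1+\gamma^*(s)+\|\gamma\|_\infty+\sup_l|\zeta_l|\Big)^2+\sum_l\frac{2^{-l}|z_l|^2}{1+\|z_l\|_2^2}.$$

The $L^2$ maximal inequality gives $g\in L^1(\bar\eta)$. Call an infinite set $\mathcal N\subset\mathbb N$ *admissible* if $(g\,k_n^*)_{n\in\mathcal N}$ is uniformly integrable.

**Lemma 3.3.** *For each $\delta>0$, there is an admissible set whose complement has upper logarithmic density at most $\delta$. Under (D), $\mathbb N$ is admissible.*

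*Proof.* Choose levels $\lambda_i$ with $\int(g-\lambda_i)_+d\bar\eta\le\delta4^{-i}$, and set
$$b_n=\sum_{i\ge1}2^i\int(g-\lambda_i)_+k_n^*\,d\bar\eta .$$
Lemma 3.2 gives $\sum_{n\le N}b_n/n\le C\delta\log N$. So the complement of $\mathcal N=\{n:b_n\le1\}$ has upper logarithmic density at most $C\delta$.

For $n\in\mathcal N$ and every $i$, we have $gk_n^*\le\lambda_ik_n+(g-\lambda_i)_+k_n^*$. The first term is bounded in $L^2$, and the second has integral at most $2^{-i}$. Hence $\mathcal N$ is admissible. Rescale $\delta$ to conclude.

Under (D), both integrals on the right of (3.1) are comparable to the mass of the ball of radius $\sqrt\tau$ around $x\in\operatorname{supp}\mu_s$. So $k_n$ is uniformly bounded. ∎

**Proposition 3.2.** *We have*
$$\frac\tau h\,\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)\to0 \tag{3.5}$$
*along every admissible set. This holds along all integers if $H\ge1$, or if $H\ge1/2$ and (F) holds. If $H<1/2$, then $\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)\to0$ along all integers.*

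*Proof.* Suppose (3.2) holds and $g\tilde k_n$ is uniformly integrable. Apply (3.3) with $\psi=\psi_l$. Then $r_n^2\le Cg$ and $\|\nabla\psi_l\|_2\le C$, with $C$ independent of $l$. By Lebesgue differentiation and dominated convergence, $\|r_n\|_2\to\|w-\zeta_l\|_2$. For $\lambda>0$,
$$\int r_n^2(1+\tilde k_n)\,d\bar\eta\le\lambda\|r_n\|_2^2+C\int_{\{g(1+\tilde k_n)>\lambda\}}g(1+\tilde k_n)\,d\bar\eta .$$
Letting $n$, then $l$, then $\lambda$ tend to infinity proves (3.5).

For an admissible set, take $\mathcal B_n=\mathcal B_n^*$. For $H\ge1$, take $\mathcal B_n=[0,1]\times\mathbb R^d$, so that $\tilde k_n=0$.

Assume (F) and $H\ge1/2$. Let $\ell_\pm=\log\big(\rho_s/(\rho_s*N(0,\Lambda^{\pm1}\tau I/2))\big)$. By (3.1), $k_n\le C_0+|\ell_+|+|\ell_-|$ for some constant $C_0>0$. Since $(|\ell|-1)_+\le\ell-1+e^{-\ell}$, Lemma A.1 gives $\int(|\ell_\pm|-1)_+dm\le C\tau$. Thus $\mathcal B_n=\{k_n>2C_0+4\}$ satisfies
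$$\int_{\mathcal B_n}k_n\,dm\le2\int(k_n-C_0-2)_+dm\le C\tau\le Ch^2/\tau,$$
and $\tilde k_n$ is bounded.

For $H<1/2$, take $\psi=0$ and $\mathcal B_n=\mathcal B_n^*$. Then (3.3) and Lemma 3.2 give $\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)\le Cn^{2H-1}\log n$. ∎

## 4 Passage to the limit

### 4.1 Tightness and the case $H>1/2$

Define $Y_t=\gamma_t^j$ for $s_{j-1}\le t<s_j$, with $s_{-1}=0$ and $s_n=\infty$. Set $\xi_j=\gamma^{j+1}_{s_j}-\gamma^j_{s_j}$ and $\Xi_j=\sum_{i<j}\xi_i$. Under both laws, $Y_t\sim\mu_t$, $Y_{t_j}=X^n_{t_j}$, and

$$Y_t=Y_0+\int_0^tw(r,Y_r)\,dr+\sum_{s_j\le t}\xi_j. \tag{4.1}$$

The integral term is tight, because its expected kinetic energy equals $\|w\|_{L^2(m)}^2$.

Lemma 3.1(a) bounds the norm of the transition operator weighted by $e^{\theta\cdot\xi}$. Multiplying these bounds gives, under $\mathbb P_n^0$,
$$\mathbb E\,e^{\theta\cdot(\Xi_b-\Xi_a)}\le e^{C\tau(b-a)|\theta|^2}\qquad(a<b).$$
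By Kolmogorov's criterion, the linear interpolation of $\sqrt{h/\tau}\,\Xi$ is tight under $\mathbb P_n^0$. Dudley's tail bound [21, Thm. 8.1.6] gives $\mathbb E\exp(c(h/\tau)\max_j|\Xi_j|^2)\le2$ under the same law. The entropy inequality then yields

$$\mathbb E_{\mathbb P_n}\max_j|\Xi_j|^2\le C\,\frac\tau h\big(1+\mathrm{KL}(\mathbb P_n|\mathbb P_n^0)\big). \tag{4.2}$$

Now let $H\ge1/2$, and consider a sequence along which (3.5) holds. If $H>1/2$, the right side of (4.2) tends to zero. If $H=1/2$, Pinsker's inequality gives $\|\mathbb P_n-\mathbb P_n^0\|_{TV}\to0$. In both cases $X^n$ is tight, and $\|X^n-Y\|_\infty\to0$ in probability.

Every limit $X$ therefore has marginals $\mu_t$. Approximate $w$ in $L^1(m)$ by continuous compactly supported fields. As $X$ and $Y$ have the same marginals, this shows that $\int_0^\cdot w(r,Y_r)dr$ converges in law, jointly with $X^n$, to $\int_0^\cdot w(r,X_r)dr$. For $H>1/2$, equation (4.1) now gives $\operatorname{Law}(X)\in\mathcal S$.

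### 4.2 The discrete flux is a gradient

Let $H\le1/2$, and work under $\mathbb P_n^0$. Let $G_n$ be a function of $(X^n_{t_0},\dots,X^n_{t_i})$ with $|G_n|\le1$. For $j\ge i$, set $u^j(\gamma)=\mathbb E[G_n|\gamma^j=\gamma]$. For $s\in I_j$, set

$$V_s=2(I+P_s)^{-1}u^j,\qquad U_s=P_sV_s,\qquad D_s^2=\tau^{-1}\operatorname{Var}^0(V_s(\gamma')|x).$$

Set $U=D=0$ for $s<t_i$. By Lemma 3.1(c), $U_s$ is a smooth function of $x$. The reason for introducing $V_s$ is the exact identity

$$\langle u^j,(I-P_s)f\rangle=\tfrac12\langle V_s,(I-P_s^2)f\rangle=\tfrac12\,\mathbb E^0\operatorname{Cov}^0\big(V_s(\gamma'),f(\gamma')\,|\,x\big). \tag{4.3}$$

For $f$ linear in $y$, the last covariance is a component of $\Theta_j\nabla U_s$.

**Lemma 4.1.** *We have $(U,\nabla U)\in\mathcal W$, and*
$$\sum_{j\ge i}\int_{I_j}\|U_s-u^j\|^2_{L^2(\eta)}ds\le h,\qquad\int D^2dm\le\frac{4h}\tau, \tag{4.4}$$
$$|\nabla U|^2\le CD^2\,\frac{\mathbb E^0[|\xi|^2|x]}\tau\le CD^2k_n,\qquad\int_{\mathcal B_n^*}|\nabla U|^2dm\to0. \tag{4.5}$$

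*Proof.* The operator $\bar P_j=n\int_{I_j}P_s\,ds$ satisfies $0\le\bar P_j\le I$ and $u^{j+1}=\bar P_ju^j$. Hence $\langle u^j,(I-\bar P_j)u^j\rangle\le\|u^j\|_2^2-\|u^{j+1}\|_2^2$. Summing gives
$$\sum_{j\ge i}\int_{I_j}\langle u^j,(I-P_s)u^j\rangle\,ds\le h.$$
Then (4.4) follows by spectral calculus from
$$u^j-U_s=(I-P_s)(I+P_s)^{-1}u^j,\qquad\tau\int D_s^2\,d\mu_s=4\langle u^j,(I-P_s)(I+P_s)^{-1}u^j\rangle .$$

The pointwise bounds in (4.5) follow from Lemma 3.1(c), Cauchy–Schwarz and Jensen's inequality.

Next, $V_s=\sum_{q\ge0}\big((I-P_s)/2\big)^qu^j$. The $q$-th term is bounded by $1$ and has $L^2$ norm at most $2^{-q}$. So $\|V_s\|_8\le\sum_q2^{-q/4}$, and $\|\tau D^2\|_4\le C$. In particular $\nabla U\in L^2(m)$, and a spatial cutoff gives $(U,\nabla U)\in\mathcal W$. Finally,
$$\int_{\mathcal B_n^*}|\nabla U|^2dm\le C\tau^{-1}\|k_n\|_4\,m(\mathcal B_n^*)^{1/2}\le Cn^{2H-2}.\qquad∎$$

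We also record a consequence of Lemma 3.1(b). Under $\mathbb P_n^0$, for $t\in I_j$,

$$\mathbb E|X_t^n-\gamma^j_t|+\mathbb E|X^n_t-X^n_{t_j}|\le C(\sqrt\tau+\sqrt h). \tag{4.6}$$

### 4.3 The case $H=1/2$

Consider a sequence satisfying (3.5) along which $X^n$ converges in law to $X$. We may work under $\mathbb P_n^0$. Fix $s<1$ and a continuous functional $G$ of the path on $[0,s]$, with $|G|\le1$. Apply Section 4.2 with $G_n=G(X^n)$ and $i=\lceil ns\rceil$. Set $u_t=\mathbb E[G(X)|X_t=\cdot\,]$ for $t\ge s$, and $u_t=0$ for $t<s$.

*Step 1: weak limits.* For $f\in C_c^\infty((s,1)\times\mathbb R^d)$, (4.4) and (4.6) give
$$\int Uf\,dm=\mathbb E\Big[G_n\int f(t,X_t^n)\,dt\Big]+o(1)\to\int uf\,dm .$$
So $U\rightharpoonup u$ in $L^2(m)$. By (4.4) and (4.5), $\nabla U$ is bounded in $L^{3/2}(m)$. Along a subsequence, it converges weakly to some $J$.

*Step 2: $J$ is square integrable.* Let $z$ be a smooth compactly supported field, and let $\chi=|z(t,\cdot)|$. Since $\chi$ is Lipschitz, Lemma 3.1(b) gives
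$$\tau^{-1}\mathbb E^0[\chi(x)^2|\xi|^2]\le\tau^{-1}\mathbb E^0[\chi(x)\chi(y)|\xi|^2]+C_z\sqrt\tau\le C\|\chi\|^2_{L^2(\mu_t)}+C_z\sqrt\tau .$$
With (4.4) and (4.5), this yields $|\int J\cdot z\,dm|\le C\|z\|_{L^2(m)}$. Hence $\|J\|_{L^2(m)}\le C$, with $C$ independent of $G$.

*Step 3: the equation.* Let $\varphi\in C_c^\infty((s,1)\times\mathbb R^d)$. Apply the chain rule to $\varphi(t,Y_t)$ using (4.1), multiply by $G_n$, and take expectations. For large $n$,
$$\mathbb E\Big[G_n\int(\partial_t\varphi+w\cdot\nabla\varphi)(t,Y_t)\,dt\Big]=n\sum_{j\ge i}\int_{I_j}\langle u^j,(I-P_t)\varphi_t\rangle\,dt .$$
By Section 4.1, the left side tends to $\int u(\partial_t\varphi+w\cdot\nabla\varphi)\,dm$.

On the right, use (4.3) and expand $\varphi_t(y)=\varphi_t(x)+\xi\cdot\nabla\varphi_t(x)+O(|\xi|^2)$. Since $n\Theta_j=Q_j$, the linear term gives
$$\tfrac12\sum_j\int_{I_j}\int\nabla U\cdot Q_j\nabla\varphi\,d\mu_t\,dt .$$
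Since $\mathbb E^0|\xi|^4\le C\tau^2$, the remainder is at most $C_\varphi\,n\,\tau^{3/2}\|D\|_2=O(\sqrt h)$. Passing to the limit proves (2.2).

*Step 4: $J$ is a gradient of $u$.* For every $(f,z)\in\mathcal W^\perp$, we have $\int(Uf+\nabla U\cdot z)\,dm=0$. If $z$ is bounded, weak convergence gives

$$\int(uf+J\cdot z)\,dm=0. \tag{4.7}$$

Suppose now that the sequence lies in an admissible set. For $z=z_l$, (4.5) gives
$$\int_{\{|z|>\lambda\}}|\nabla U||z|\,dm\le C\|D\|_2\Big(\int_{\{|z|>\lambda\}}|z|^2k_n^*\,dm\Big)^{1/2}+\|z\|_2\,\|\nabla U\,\mathbf 1_{\mathcal B_n^*}\|_2 .$$
The last term vanishes as $n\to\infty$. The first is small for large $\lambda$, uniformly in $n$, because $|z_l|^2\le C_l\,g$. So (4.7) holds for every $(f_l,z_l)$, and $(u,J)\in\mathcal W$.

Finally, approximate a bounded measurable $G$ in $L^1$ by continuous functionals with the same bound. The corresponding $J$ are bounded in $L^2(m)$, and $\mathcal W$ is weakly closed. Thus, along an admissible set, every limit $X$ is a Nelson process.

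### 4.4 Proof of Theorem 2.1

*Part 1.* By Proposition 3.2, we may work under $\mathbb P_n^0$. Let $f_1,\dots,f_p$ be Lipschitz and bounded by $1$. Take $G_n=\prod_{q<p}f_q(X^n_{r_q})$ and $i=\lceil nr_{p-1}\rceil$. Lemmas 3.2 and 4.1 give
$$\int|\nabla U|^2dm\le Cn^{2H-1}\log n+o(1)\to0 .$$
Given any subsequence, we can therefore find a further subsequence and a time $s\in(r_{p-1},r_p)$ such that $\mu_s$ is connected, $\|\nabla U_s\|_2\to0$, and $\|U_s-u^{\lfloor ns\rfloor}\|_2\to0$.

Compose $U_s$ with a smooth bounded 1-Lipschitz function equal to the identity on $[-1,1]$. Connectedness then gives $\operatorname{Var}_\eta(u^{\lfloor ns\rfloor})\to0$. The variance of $u^j$ is nonincreasing in $j$. With (4.6), we obtain $\operatorname{Cov}(G_n,f_p(X^n_{r_p}))\to0$. Conclude by induction on $p$.

*Part 2.* By Sections 4.1 and 4.3, along an admissible set the laws of $X^n$ are tight and all their limit points lie in $\mathcal S$. So $\mathcal S$ is nonempty, and the distance $a_n\le1$ in (2.4) tends to zero along every admissible set.

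By Lemma 3.3, each set $\{n:a_n>1/q\}$ has logarithmic density zero. Remove from $\mathbb N$ the sets $\{n\ge N_q:a_n>1/q\}$, with $N_q$ increasing fast enough. What remains has logarithmic density one, and $a_n\to0$ along it.

*Part 3.* Under (D), $\mathbb N$ is admissible. For $H>1/2$ only (3.5) was used, so Proposition 3.2 covers both (F) and $H\ge1$. For $H=1/2$ under (F), the whole sequence is tight. Every limit satisfies (2.2), as well as (4.7) for bounded $z$. We show next that these two properties already determine the law. ∎

## 5 Uniqueness and exceptional resolutions

### 5.1 Proof of Theorem 2.2 and Corollary 2.1

Existence follows from part 2 of Theorem 2.1. We show that $u_s$ determines $u_t$ for all $t\ge s$, whatever the Nelson process and the variable $G$.

This suffices. Replacing $G$ by $Gf(X_s)$ multiplies $u_s$ by $f$, so all finite-dimensional laws are determined by induction. Also, $G$ and $\mathbb E[G|X_s]$ have the same $u_s$, which gives the Markov property.

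*Under (F).* Let $z=Q\nabla\varphi$. Integration by parts shows that $(\operatorname{div}z+z\cdot\nabla\log\rho,\,z)\in\mathcal W^\perp$, and $z$ is bounded. Set $b=w+\frac12Q\nabla\log\rho\in L^2(m)$. Equations (2.2) and (4.7) give
$$\mathbb E\Big[G\int_s^1\big(\partial_t\varphi+b\cdot\nabla\varphi+\tfrac12\operatorname{tr}(Q\nabla^2\varphi)\big)(t,X_t)\,dt\Big]=0 .$$
This is the martingale problem for (2.3). Moreover, $\int_0^1|b(t,X_t)|^2dt<\infty$ almost surely. By Theorem A.4, the law of $X$ is determined.

After an affine change, $G$ is positive with mean one. Under the law weighted by $G$, the process $(X_t)_{t\ge s}$ solves the same equation, started from $u_s\mu_s$. Theorem A.4 then shows that $u_s$ determines $u_t$.

*Under (G).* By linearity, consider a bounded solution of (2.2) with $u_s=0$, $(u,J)\in\mathcal W$, and $t\mapsto u_t\mu_t$ weakly continuous. We show that $u=0$.

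Change variables by $\Phi_t$. This replaces $\mu_t,u,J,w,Q$ by
$$\tilde\mu_t,\qquad u\circ\Phi,\qquad D\Phi^TJ\circ\Phi,\qquad D\Phi^{-1}(w\circ\Phi-\partial_t\Phi),\qquad D\Phi^{-1}QD\Phi^{-T}.$$
The equation and the integrability conditions are preserved. We may thus assume that $\Phi_t$ is the identity, with $Q$ now a bounded continuous positive-definite function of $(t,x)$. For $r<s$, set $\mu_r=\mu_s$ and $u_r=J_r=w_r=0$. For $f\in C_c^1(\mathbb R^d)$,

$$\Big[\int fu_r\,d\mu_r\Big]_{r=t-\delta}^{r=t}=\int_{t-\delta}^t\int(u_rw_r-\tfrac12Q_rJ_r)\cdot\nabla f\,d\mu_r\,dr. \tag{5.1}$$

The same identity holds for the solution $(u,J)=(1,0)$.

Let $\chi\ge0$ be a smooth compactly supported cutoff, and set $E(t)=\int\chi u_t^2\,d\mu_t$. For a.e. $t$, both $(u_t,J_t)$ and, by the chain rule, $(u_t^2,2u_tJ_t)$ belong to $W(\mu_t)$. On the support of $\chi$, we have $\mu_r\le C\mu_t$ for $r\le t$. By approximation, we may take $f=2\chi u_t$ in (5.1), and $f=\chi u_t^2$ in its version for $(1,0)$. Subtracting, and using $2u_tu_r-u_t^2\le u_r^2$, gives
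$$\begin{aligned}E(t)-E(t-\delta)\le{}&\int_{t-\delta}^t\int\chi\,\big(2(u_r-u_t)w_r-Q_rJ_r\big)\cdot J_t\,d\mu_r\,dr\\&+C\int_{t-\delta}^t\int|\nabla\chi|\,(|w_r|+|J_r|)\,d\mu_r\,dr .\end{aligned}$$

Integrate over $t\in(s,T)$, divide by $\delta$, and let $\delta\to0$. The left side tends to $E(T)$ for a.e. $T$.

For the first term on the right, write $\mu_t=q_t\mu_1$. The fields $\sqrt q\,J$ and $\sqrt q\,w$ lie in $L^2(dt\otimes\mu_1)$, where time translations are continuous. On $\{q_t>0\}\cap\operatorname{supp}\chi$, the factors $\sqrt{q_r/q_t}$ and $u_r-u_t$ are bounded. They converge in measure to $1$ and $0$ as $t-r\downarrow0$. So this term tends to $-\int_s^T\!\int\chi\,J\cdot QJ\,d\mu_t\,dt\le0$.

We conclude that $E(T)\le C\int|\nabla\chi|(|w|+|J|)\,dm$ for a.e. $T$, with $C$ independent of $\chi$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $u_T=0$ for a.e. $T$. Weak continuity extends this to all $T$. ∎

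In Corollary 2.1, we have $w=0$ and (G) holds. Let $u_t$ be the semigroup of $\mathcal E_\mu$ applied to a bounded function, and let $J_t$ be its gradient of minimal norm. By minimality, $\mathcal E_\mu(u_t,\varphi)=\frac12\int J_t\cdot\nabla\varphi\,d\mu$. So $(u,J)$ solves (2.2), and the uniqueness just proved identifies the transition semigroup. ∎

### 5.2 Proof of Theorem 2.3

Here $B_j=0$ and $\Theta_j=\Theta=(n+1/\varepsilon)^{-1}$. Define $\ell=\ell(n)$ by $\sqrt\Theta=e^{-3\ell^2/2}$. Choose increasing integers $n_q$, $q\ge1$, with $\ell(n_q)\ge4^q$.

For each $q$, use the parameters of $n_q$ and the coordinate $y=(x-2^{-q})/\sqrt\Theta$. Set
$$\rho=\sqrt\Theta\quad\text{on }\{|y|\le\ell^{-1/2}\},\qquad\rho=\ell^{3/2}\sqrt\Theta\quad\text{on }\{\ell^{-1/2}<|y|\le\ell\}.$$
The intervals $\{|y|\le\ell+1\}$ are disjoint and contained in $(0,1)$. Set $\rho=1$ on the rest of $[-1,1]$, and let $\mu$ be proportional to $\rho\,dx$. Then $\rho\le1$. The $q$-th window contributes at most $4\ell^{-1/2}\le4\cdot2^{-q}$ to $\int dx/\rho$, so $1/\rho$ is integrable.

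Fix $n=n_q$. In the coordinate $y$, the optimal plan is a fixed multiple of $\sqrt\Theta\,\sigma$, where
$$\sigma(dy,dy')=e^{-(y-y')^2/2}\nu(y)\nu(y')\,dy\,dy',\qquad\nu(y)\int e^{-(y-y')^2/2}\nu(y')\,dy'=\rho .$$
Since $\rho\le1$, the integral of $\nu$ over any unit interval is at most $e^{1/4}$. It follows that $\nu\ge c\rho$. In particular, $\nu\ge c$ on $\{\ell<|y|\le\ell+1/\ell\}$. Inserting this in the equation for $\nu$ gives
$$\nu(y)\le C\ell^{5/2}\sqrt\Theta\,e^{(\ell-|y|)^2/2}\qquad\text{for }|y|\le\ell .$$

These estimates bound the $\sigma$-mass of $\{y<0<y'\}$ in four parts. The first bound is the marginal constraint.

| Region | Bound on the mass |
|---|---|
| one point within $\ell^{-1/2}$ of $0$ | $2\ell^{-1/2}\sqrt\Theta$ |
| both points beyond distance $\ell$ | $Ce^{-2\ell^2}=Ce^{-\ell^2/2}\sqrt\Theta$ |
| one at a distance in $(\ell^{-1/2},\ell]$, the other beyond $\ell$ | $C\ell^{7/2}e^{-2\sqrt\ell}\sqrt\Theta$ |
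| both within distance $\ell$ | $C\ell^7e^{\ell^2}\Theta=C\ell^7e^{-\ell^2/2}\sqrt\Theta$ |

So one step crosses the point $2^{-q}$ with probability at most $C\Theta\ell^{-1/2}$. As $n\Theta\le1$, the whole chain crosses it with probability at most $C2^{-q}$.

The paths $\gamma$ are constant here, so $\mathbb P_n=\mathbb P_n^0$ and $X^n$ is tight. Every limit along $(n_q)$ satisfies $\mathbf 1_{X_t>0}=\mathbf 1_{X_0>0}$ almost surely, for each $t$.

If such a limit were a Nelson process, $\mathbf 1_{x>0}$ would have a gradient in $W(\mu)$. But integrability of $1/\rho$ and Cauchy–Schwarz force every such function to lie in $W^{1,1}(-1,1)$. So these limits are not Nelson processes, whereas Theorem 2.1 provides a limit point that is one. ∎

## 6 Trajectory reconstruction: examples

### 6.1 Gaussian marginals

Let $\mu_t=N_d(A_t)$, with $A$ of class $C^1$ and positive-definite. The map $T\mapsto QTA+ATQ$ is positive-definite on symmetric matrices. So there is a unique symmetric $T_t$ with
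$$\dot A=(B+QT)A+A(B+QT)^T.$$
By (2.1), $w=(B+QT)x$. Condition (F) holds, and Gaussian measures are connected. Theorems 2.1 and 2.2 give the following.

**Corollary 6.1.** *Along all integers, the chain of [9] converges:*

- *to independent variables, in finite-dimensional laws, if $H<1/2$;*
- *to the solution of $dX=(B+QT-\frac12QA^{-1})X\,dt+Q^{1/2}dW$, if $H=1/2$;*
- *to the solution of $\dot X=(B+QT)X$, if $H>1/2$.*

In particular, a fractional reference never passes its Hölder regularity on to the limit, unless it is Brownian. The reference with $H=1/4$, which appeared not to degenerate in the simulations of [9], does lead to white noise.

### 6.2 Singular marginals

Let $\mu_t$ have a smooth positive density $\rho_t$ on $\mathcal M_t=\Phi_t(\mathcal M)$. Here $\mathcal M$ is a compact smooth submanifold, possibly with boundary, and $\Phi$ is smooth and satisfies the bounds in (G). Then (D) and (G) hold. For $H=1/2$, the chain therefore converges along all integers.

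When $Q=I$, consider the Neumann problem for
$$\partial_t(u\mu)+\operatorname{div}(uw\mu)=\tfrac12\operatorname{div}_{\mathcal M_t}(\rho_t\nabla_{\mathcal M_t}u)\,\mathrm{vol}_{\mathcal M_t}.$$
Its solution satisfies (2.2), with $J$ the tangential gradient. So the limit is the intrinsic reflected diffusion on the moving manifold, although the algorithm uses only Euclidean distances.

Condition (G) also covers increasing families of finite trees, with densities bounded above and below with respect to length.

### 6.3 Estimated marginals

**Corollary 6.2.** *Theorem 2.1 remains true if each $\mu_{t_j}$ is replaced in the algorithm by some $\hat\mu_j\in\mathcal P_2$, provided that*
$$n\log n\sum_{j=0}^nW_2^2(\hat\mu_j,\mu_{t_j})\to0 .$$

*Proof.* Attach to each path $\gamma$ points $\hat x_j\sim\hat\mu_j$, optimally coupled with $\gamma_{t_j}$. In the definition of $\hat\pi_s$, evaluate the new density at $(\hat x_j,\hat x'_{j+1})$.

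This adds $(I+hB_j)(\gamma_{t_j}-\hat x_j)$ to $e$, and $\hat x'_{j+1}-\gamma'_{t_{j+1}}$ to $e'$. So $r_n$ increases by a term whose squared norm is at most $Cn\sum_jW_2^2(\hat\mu_j,\mu_{t_j})$. Each choice of $\mathcal B_n$ made above has $\tilde k_n\le C\log n$, so Proposition 3.2 is unchanged.

Section 4 then applies to $(\gamma^j_{t_j})_j$. The expected squared maximal distance between this sequence and the new chain is at most $\sum_jW_2^2(\hat\mu_j,\mu_{t_j})$, which tends to zero. ∎

## 7 Discussion

In the limits described here, the reference enters only through $H$, $Q$ and $B$. The exponent $H$ selects the regime. The matrix $Q$ sets the metric and the noise, and $B$ supplies the non-gradient part of the motion. The marginals determine where diffusion is possible. In this precise sense, the resolution invariance proposed in [9] holds at almost all resolutions. Theorem 2.3 shows that it need not hold at all of them.

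Two questions remain open. First, $\mathcal S$ can contain several laws. For two atoms that meet at a single time, both crossing and bouncing are Nelson processes. Theorem 2.1 constrains the limit points in such cases, but does not say whether the chain selects one of them. Second, Assumption 2.2 excludes references whose roughness depends on the direction, such as hypoelliptic ones.

## References

[1] M. Agarwal, Z. Harchaoui, G. Mulcahy, S. Pal. Langevin diffusion approximation to same marginal Schrödinger bridge. arXiv:2505.07647.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.

[3] F. Bolley, C. Villani. Weighted Csiszár–Kullback–Pinsker inequalities and applications to transportation inequalities. *Ann. Fac. Sci. Toulouse Math.* 14, 2005.

[4] C. Boubel, N. Juillet. On absolutely continuous curves in the Wasserstein space over $\mathbb R$ and their representation by an optimal Markov process. arXiv:2105.02495.

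[5] G. Bouchitté, G. Buttazzo, P. Seppecher. Energies with respect to a measure and applications to low dimensional structures. *Calc. Var. PDE* 5, 1997.

[6] E. A. Carlen. Conservative diffusions. *Comm. Math. Phys.* 94, 1984.

[7] P. Cattiaux, C. Léonard. Minimization of the Kullback information of diffusion processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 1994.

[8] E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. *J. Anal. Math.* 58, 1992.

[9] P. Freulon, N. Georgakis, V. Panaretos. Entropic optimal transport beyond product reference couplings: the Gaussian case on Euclidean space. arXiv:2507.01709.

[10] N. Georgakis, V. M. Panaretos. Gaussian entropic transport and trajectory reconstruction in Hilbert space. arXiv:2612.46966.

[11] P. Ghosal, M. Nutz, E. Bernton. Stability of entropic optimal transport and Schrödinger bridges. *J. Funct. Anal.* 283, 2022.

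[12] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[13] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987.

[14] H. Lavenant, S. Zhang, Y.-H. Kim, G. Schiebinger. Towards a mathematical theory of trajectory inference. arXiv:2102.09204.

[15] A. Ley. On the Markov transformation of Gaussian processes. Preprint, 2024.

[16] D. Lučić, E. Pasqualetto, T. Rajala. Characterisation of upper gradients on the weighted Euclidean space and applications. *Ann. Mat. Pura Appl.* 200, 2021.

[17] N. F. Marshall, R. R. Coifman. Manifold learning with bi-stochastic kernels. arXiv:1711.06711.

[18] T. Mikami. Variational processes from the weak forward equation. *Comm. Math. Phys.* 135, 1990.

[19] G. Mulcahy, S. Pal. Diffusion approximations to Schrödinger bridges on manifolds. arXiv:2512.18867.

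[20] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2021.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] C. L. Wormell, S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalisation. arXiv:2006.02037.

[23] L. Xu. On the convergence of the Sinkhorn Riemannian metric for measures with density. arXiv:2612.40317.

[24] R. Yao, Y.-H. Kim, G. Schiebinger. Quantitative stability of many-marginal Schrödinger bridge. arXiv:2604.15191.

[25] V. V. Zhikov. On an extension of the method of two-scale convergence and its applications. *Sb. Math.* 191, 2000.

## A Auxiliary results

**Theorem A.1** ([20, Thm. 4.2]). *For $\mu,\nu\in\mathcal P_2$, problem (1.1) has a unique minimizer. Its density with respect to $\mu\otimes\nu$ is $\exp(a(x)+b(y)+x\cdot My/\varepsilon)$, with $a\in L^1(\mu)$ and $b\in L^1(\nu)$.*

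To apply the cited result, add a multiple of $|x|^2+|y|^2$ to make the cost nonnegative.

**Theorem A.2** (Superposition, [2, Thm. 8.2.1]). *If $(\mu,v)$ satisfies Assumption 2.1, there is a law on absolutely continuous solutions of $\dot\gamma_t=v(t,\gamma_t)$ whose marginals are the $\mu_t$.*

**Theorem A.3** (Entropy inequality, and [3, Thm. 2.1]). *For probability measures $\alpha,\beta$ and a measurable function $f$,*
$$\int f\,d\alpha\le\mathrm{KL}(\alpha|\beta)+\log\int e^fd\beta,\qquad\Big(\int|f|\,d|\alpha-\beta|\Big)^2\le2\Big(1+\log\int e^{f^2}d\beta\Big)\mathrm{KL}(\alpha|\beta).$$

**Theorem A.4** (Girsanov uniqueness). *Two weak solutions of $dX=b(t,X)\,dt+Q(t)^{1/2}dW$ with the same initial law, both satisfying $\int|b(t,X_t)|^2dt<\infty$ almost surely, have the same law.*

This is [12, Prop. 5.3.10] when $Q=I$. The same localized change of measure applies to any continuous deterministic $Q>0$.

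**Lemma A.1.** *For $\mu\in\mathcal P_2$ and $t>0$, we have $\mathrm{KL}(\mu\,|\,\mu*N(0,tI))\le t\,\mathcal I(\mu)/8$.*

*Proof.* This bound is classical. Let $\rho^t$ be the density of $\mu*N(0,tI)$, and fix $\delta>0$. The heat equation and an integration by parts give
$$\frac d{dt}\mathrm{KL}(\rho^\delta|\rho^{\delta+t})=\frac12\int\big(\nabla\log\rho^\delta\cdot\nabla\log\rho^{\delta+t}-|\nabla\log\rho^{\delta+t}|^2\big)\rho^\delta\,dx\le\frac{\mathcal I(\rho^\delta)}8\le\frac{\mathcal I(\mu)}8 .$$
The computation is justified because $|\nabla\log\rho^t|^2$ and $\Delta\rho^t/\rho^t$ grow at most quadratically, locally uniformly in $t>0$. Integrate in $t$, then let $\delta\to0$ using lower semicontinuity. ∎
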